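# The optimal accuracy of Markovian surrogates for slow–fast jump processes conditioned on survival

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quasi-stationarity diagnostics trained on low-dimensional surrogates presuppose that the law of a slow collective variable, conditioned on survival, is close to the conditioned law of a Markov process. For finite jump processes with timescale separation $\varepsilon$, Blassel proved that a canonical surrogate has error $O(\varepsilon)$ uniformly in time. The prefactor grows like the inverse spectral gap $1/\gamma$ and depends polynomially on the principal eigenfunction $h$. We determine how far this estimate can be improved.

Suppose that the fast dynamics mixes in time $\varepsilon$, and that the slow jump rates are at most one, before and after conditioning. We show that the worst-case error of the best time-homogeneous Markovian surrogate on the range of the collective variable, uniformly in time and in the initial law, is of order
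$$\min\Big\{1,\ \varepsilon\Big(1+\log\frac{\max h}{\min h}\Big)\Big\}.$$
The lower bound holds already for birth–death chains. The upper bound is independent of the spectral gap and of the number of states. The canonical surrogate does not attain it: even for constant $h$, its error can be of order $\min\{1,\varepsilon/\gamma\}$, and it can decorrelate arbitrarily earlier than the true process.

## 1 Introduction

A Markov process $X$ which stays in a metastable set for a long time approaches a local equilibrium, its quasi-stationary distribution (QSD) $\nu^X$. The parallel replica method needs to know when the law $\eta_t^X$ of $X_t$, conditioned on survival, has come close to $\nu^X$. In [5], this is decided during the simulation by an MCMC diagnostic. Blassel [6] replaces that diagnostic by a neural network, trained on low-dimensional Markov processes and applied to a collective variable $\xi(X)$.

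### 1.1 Markovian surrogates for conditioned flows

This transfer requires that $\xi_\star\eta_t^X$ be close to the conditioned flow $\eta_t^Z$ of some killed Markov process $Z$. The *canonical model* of [6, Definition 3] averages the rates of $X$ over the level sets of $\xi$ with respect to $\nu^X$. For this model, under a separation of timescales, [6, Theorem 5] gives
$$d_{\rm TV}(\xi_\star\eta_t^X,\eta_t^Z)\le\frac{\|A^X\|}{\zeta}\Big(C_1e^{-\gamma^Xt}+C_2\,t\,e^{-(\gamma^X\wedge\gamma^Z)t}\Big).\tag{1}$$
Here $A^X$ is a closure defect, $\zeta$ is the relaxation rate within level sets, and $\gamma^X,\gamma^Z$ are spectral gaps. In the slow–fast regime, $\|A^X\|/\zeta=O(\varepsilon)$ [6, Theorem 7].

The bound given for $C_1$ contains the factor $(\gamma^X)^{-1}\eta_0^X(h)^{-3}$. Thus (1) carries no information when decorrelation takes longer than $1/\varepsilon$, or when the initial condition is unlikely to survive. However, the diagnostic never computes $Z$, and only needs a good surrogate to exist. We therefore ask which of these losses are due to the canonical model, and which are unavoidable.

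### 1.2 Earlier results

- *Effective dynamics.* Without killing, the canonical model is the effective dynamics of [13], adapted to chains by Hilder and Sharma [9]. They obtain an entropy error $C(T)\varepsilon$ on $[0,T]$, under a log-Sobolev assumption later removed in [10]. The constants depend on the chain.
- *Uniform-in-time reduction.* Jia [12] proves convergence in total variation, uniformly in time, for a fixed chain with two timescales. Recent quantitative results for diffusions [17] use the long-time decay of the limiting semigroup.
- *Corrected generators.* Burgarth et al. [7] construct effective generators with error $O(\varepsilon)$ for all times. These need not generate a physical evolution, see also [16]. The error is absolute, so it is not controlled after division by a small survival probability. The reduced models of [14] are physical, but their general error bounds grow linearly in time.

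None of these works gives a lower bound against all surrogates of a conditioned flow.

### 1.3 Contributions and outline

Write $H=\max h/\min h$.

- We construct birth–death chains for which every Markovian surrogate has error at least $c\min\{1,\varepsilon(1+\log H)\}$, at some time and for some initial law (Theorem 1, item i).
- We construct a surrogate with error at most $C\varepsilon(1+\log H)$ whenever conditioning keeps the slow rates bounded (Theorem 1, item ii). The spectral gap thus disappears from the estimate, and the dependence on $h$ becomes exactly logarithmic.
- We show that the dependence of (1) on the gap is sharp for the canonical model (Theorem 3).

Section 2 states the results, and Sections 3–5 prove them. Section 6 discusses their limitations. Appendix A contains an estimate on Poisson counters.

## 2 Optimal coarse-graining of killed jump processes

### 2.1 Adiabatic systems

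**Conventions.** Let $\xi:\mathcal X\to\mathcal Z$ be a surjection between finite sets, with fibers $\mathcal X_z=\xi^{-1}\{z\}$. We view $\xi^\star f=f\circ\xi$ as an $\mathcal X\times\mathcal Z$ matrix, so that $\xi_\star\eta=\eta\xi^\star$. We write $\|\cdot\|$ for the supremum norm and its operator norm, and $\|\cdot\|_*$ for the $\ell^1$ norm. We set $d_{\rm TV}(\mu,\nu)=\|\mu-\nu\|_*\in[0,2]$. The positive constants $c,C$, and those implicit in $O(\cdot)$, are universal and may change from line to line.

As in the adiabatic regime of [6], an *adiabatic system* is a killed jump process $X$ with generator
$$\mathcal L^X=S+\varepsilon^{-1}R,$$
subject to two conditions.

- **(H1)** $S=\mathcal L_{\rm mac}-K$, where $\mathcal L_{\rm mac}$ is an irreducible conservative generator and $K\ne0$ is a nonnegative diagonal matrix. Moreover $|S(x,x)|\le1$.
- **(H2)** $R$ is a direct sum of irreducible conservative generators on the fibers, with invariant laws $\mu_z$. Moreover $\|e^R(x,\cdot)-\mu_{\xi(x)}\|_*\le1/2$.

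The two inequalities only fix the unit of time and the meaning of $\varepsilon$. With $P_0(x,\cdot)=\mu_{\xi(x)}$, Dobrushin's contraction estimate gives
$$\|e^{sR}-P_0\|\le4\cdot2^{-s}.\tag{2}$$

Set $Q_t=e^{t\mathcal L^X}$, $u_t=Q_t\mathbf 1$ and $\eta_t^X=\eta_0^XQ_t/\eta_0^X(u_t)$. By the Perron–Frobenius theorem, there are $\lambda>0$ and $h>0$ with $\mathcal L^Xh=-\lambda h$, and $e^{\lambda t}u_t$ converges to a positive multiple of $h$. Let $S^+$ be the off-diagonal part of $S$, and define
$$H=\frac{\max h}{\min h},\qquad \kappa=1\vee\sup_{t\ge0}\max_{x}\frac{S^+u_t(x)}{u_t(x)}.$$
The last ratio is the slow jump rate of the process conditioned to survive for a further time $t$.

A *surrogate* is any time-homogeneous killed Markov jump process $Z$ on $\mathcal Z$. As in [6], its generator does not depend on $\eta_0^X$, and it starts from $\eta_0^Z=\xi_\star\eta_0^X$. Its error is
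$$\mathcal E(X,Z)=\sup_{\eta_0^X}\ \sup_{t\ge0}\ d_{\rm TV}(\xi_\star\eta_t^X,\eta_t^Z).$$

### 2.2 Statement of main results

**Theorem 1.**

i) *For all $\varepsilon\in(0,c]$ and $H_0\ge1$, there is an adiabatic system with $\kappa=1$ and $H\le H_0$ such that every surrogate satisfies*
$$\mathcal E(X,Z)\ge c\min\{1,\varepsilon(1+\log H_0)\}.$$
*The system is a birth–death chain, and its fibers have at most two states.*

ii) *Every adiabatic system has a surrogate, irreducible on $\mathcal Z$, such that*
$$\mathcal E(X,Z)\le C\kappa\,\varepsilon\,(1+\log H).$$

This yields a version of the diagnostic bound [6, Corollary 8] which does not involve a spectral gap.

**Corollary 2.** *The surrogate of item ii satisfies, for all $\eta_0^X$ and $t\ge0$,*
$$\big|d_{\rm TV}(\eta_t^Z,\nu^Z)-d_{\rm TV}(\eta_t^X,\nu^X)\big|\le C\kappa\varepsilon(1+\log H)+4\cdot2^{-t/\varepsilon}.$$

*Proof.* We have $\partial_t\eta_t^X=\varepsilon^{-1}\eta_t^XR+f_t$, where $f_t=\eta_t^XS-\eta_t^X(S\mathbf 1)\eta_t^X$ satisfies $\|f_t\|_*\le3$. Duhamel's formula and (2) give
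$$\|\eta_t^X-\eta_t^XP_0\|_*\le4\cdot2^{-t/\varepsilon}+C\varepsilon.$$
Moreover $\|(\eta_t^X-\nu^X)P_0\|_*=\|\xi_\star(\eta_t^X-\nu^X)\|_*$. Apply the displayed bound and Theorem 1 at time $t$ and as $t\to\infty$, and use the triangle inequality. ∎

To state the next result we recall the constants of [6]. Let $\pi_z=\nu^X(\cdot\mid\mathcal X_z)$ and $\Pi(x,\cdot)=\pi_{\xi(x)}$. The canonical generator has rows $\pi_z\mathcal L^X\xi^\star$, and $A^X=\mathcal L^X\Pi-\Pi\mathcal L^X$. For $Y\in\{X,Z\}$, with $\nu^Y(h^Y)=1$, the constants are required to satisfy
$$\|Q_t^Y\|\le C_\lambda^Ye^{-\lambda t},\qquad \|Q_t^Y(I-h^Y\nu^Y)\|\le C_\gamma^Ye^{-(\lambda+\gamma^Y)t},$$
$$\|e^{t(I-\Pi)\mathcal L^X(I-\Pi)}(I-\Pi)\|\le C_\zeta e^{-\zeta t},\qquad\zeta>2(\lambda+\gamma^X).$$

**Theorem 3.** *For all $\varepsilon\in(0,c]$ and $n\ge2$, there is an adiabatic system with $H=\kappa=1$ whose canonical model $Z$ has the following properties.*

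i) *The conditions above hold with $\zeta=1/\varepsilon$ and $\gamma^X=\gamma^Z=c/n$. All of $\|A^X\|,C_\zeta,C_\lambda^Y,C_\gamma^Y$ are at most $C$.*

ii) *For a deterministic initial state and all $t\le n$,*
$$d_{\rm TV}(\xi_\star\eta_t^X,\eta_t^Z)\ge2(1-e^{-\varepsilon t/80})-Ce^{-cn},\qquad d_{\rm TV}(\eta_t^X,\nu^X)\ge2-Ce^{-cn}.$$

iii) *For all initial laws and all $t\ge 0$, $d_{\rm TV}(\eta_t^Z,\nu^Z)\le Ce^{-c\varepsilon t}$.*

We add three remarks before turning to the proofs.

- For constant killing, $H=\kappa=1$ and conditioning has no effect. The error is then at most $C\varepsilon$ for all times, however large the chain and however slowly it mixes. The logarithm in Theorem 1 is therefore the cost of conditioning.
- The parameter $\kappa$ can be bounded using the fast dynamics alone. By Lemma 4 below, $\kappa\le6/\mu_{\min}$ whenever $\varepsilon\le c\mu_{\min}$, where $\mu_{\min}=\min_x\mu_{\xi(x)}(x)$.
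- In Theorem 3, the bound (1) is $O(n\varepsilon)$. For $C\log(1/\varepsilon)\le n\le1/\varepsilon$, item ii shows that this order is attained at $t=n$. For $n\gg1/\varepsilon$, the canonical model underestimates the decorrelation time, at any fixed tolerance below one, by a factor of order at least $n\varepsilon$. This happens although $\|A^X\|/\zeta\le C\varepsilon$.

### 2.3 Preliminary estimates

For $k\ge1$, replacing $(S,\varepsilon)$ by $(S/k,k\varepsilon)$ slows time down by a factor $k$. This leaves $H$ and the attainable errors unchanged, and replaces $\kappa$ by $1\vee(\kappa/k)$.

Since the killing rates are at most one,
$$u_{t-s}\le e^su_t,\qquad0\le s\le t.\tag{3}$$

**Lemma 4.** *Let $k\ge1$ and $k\varepsilon\le c$.*

i) *If $S^+u_s\le ku_s$ for all $s\le t$, then $\max_{\mathcal X_z}u_t\le(1+Ck\varepsilon)\min_{\mathcal X_z}u_t$ for all $z$.*

ii) *If $S^+(x,\mathcal X_{z'})\le k\,(\mu_zS^+)(\mathcal X_{z'})$ for all $z\neq z'$ and $x\in\mathcal X_z$, then $\kappa\le6k$.*

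iii) *There is a Markov kernel $\sigma$ from $\mathcal Z$ to $\mathcal X$, with $\sigma(z,\mathcal X_z)=1$, such that $e^{2R}\ge\frac12\xi^\star\sigma$.*

*Proof.* i) Duhamel's formula gives
$$u_t-P_0u_t=\int_0^t(e^{sR/\varepsilon}-P_0)Su_{t-s}\,ds.$$
By (3), $|Su_{t-s}|\le ke^su_t$. Applying (2) on each fiber, we get $|u_t-P_0u_t|\le Ck\varepsilon\max_{\mathcal X_z}u_t$ on $\mathcal X_z$.

ii) Suppose that $u_t$ varies by a factor at most $2$ on every fiber, and let $x\in\mathcal X_z$. Integrating $\mathcal L^Xu_t\le0$ against $\mu_z$ gives $\mu_z(S^+u_t)\le\mu_z(u_t)\le2u_t(x)$. Separating the jumps within $\mathcal X_z$ from the others,
$$S^+u_t(x)\le2u_t(x)+2k\,\mu_z(S^+u_t)\le6k\,u_t(x).$$
If the factor first reached $2$ at some time, item i would bound it at that time by $1+Ck\varepsilon<2$. Since $u_0=\mathbf 1$, it never reaches $2$.

iii) This is a version of the relation between mixing and minorization studied in [1]. On a fiber, set $B=(\mathbf 1\mu_z-e^R)_+$. Then $B\mathbf 1\le1/4$ and $e^R\ge\mathbf 1\mu_z-B\ge0$. Squaring gives $e^{2R}\ge\mathbf 1(\frac34\mu_z-\mu_zB)$. The positive part of the measure in parentheses has mass at least $1/2$. ∎

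## 3 Proof of the lower bound in Theorem 1

Crossing a fiber delays the process by a time of order $\varepsilon$. The time to cross $M$ fibers is then slightly more regular than any Markov chain on $M$ states allows. We add a rarely visited trap, whose mass serves as a reference against which small survival probabilities become visible in the conditioned flow.

### 3.1 Construction

Fix $M\ge2$, and set $T=30M$ and $\beta=e^{-T}/2$. The states form the path
$$1^-,\,1^+,\,\dots,\,(M-1)^-,\,(M-1)^+,\,M,\,\omega.$$
The fibers are $\{z^-,z^+\}$ for $z<M$, and the singletons $\{M\}$ and $\{\omega\}$. The generator $R$ exchanges $z^-$ and $z^+$ at rate $1$. The slow transitions are:

- $z^+\to(z+1)^-$ at rate $1$, where $M^-=M$;
- $M\to\omega$ at rate $\beta/2$;
- killing at $M$ at rate $(1-\beta)/2$.

The trap $\omega$ is absorbing and has no killing. We restore irreducibility in Section 3.3.

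**Proposition 5.** *Let $\varepsilon\le c$, and let $Z$ be any surrogate. Let $\delta$ be the supremum of $d_{\rm TV}(\xi_\star\eta_t^X,\eta_t^Z)$ over $t\le T$ and over initial laws supported on at most two points. Then $\delta\ge c\min\{1,M\varepsilon\}$.*

### 3.2 Proof of Proposition 5

We may assume that $\delta$ is below a small universal constant. Let $L$ be the generator of $Z$. Adding a multiple of the identity to $L$ does not change $\eta^Z$, and we only use that $L$ has nonnegative off-diagonal entries. Set $U_t=e^{tL}\mathbf 1$ and $a(t)=U_t(\omega)$, and shift $L$ so that $a(T)=1$.

**Step 1: from conditioned flows to semigroups.** Let $t\le T$, $x\ne\omega$ and $z=\xi(x)$. Write
$$q=\frac{Q_t\xi^\star(x,\cdot)}{u_t(x)},\qquad q'_y=\frac{e^{tL}(y,\cdot)}{U_t(y)}\quad(y\in\mathcal Z).$$
Deterministic initial conditions give $\|q'_z-q\|_*\le\delta$ and $\|q'_\omega-\delta_\omega\|_*\le\delta$. Since $u_t(x)\ge e^{-T}=2\beta$, we have $q(\omega)\le1/2$, and so $\|q-\delta_\omega\|_*\ge1$.

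Now start from the law proportional to $\delta_x+u_t(x)\delta_\omega$. At time $t$, the two flows are
$$\tfrac12q+\tfrac12\delta_\omega\qquad\text{and}\qquad pq'_z+(1-p)q'_\omega,\qquad p=\frac{U_t(z)}{U_t(z)+u_t(x)a(t)}.$$
Hence $|p-\frac12|\le2\delta$, which means that
$$U_t(z)=(1+O(\delta))\,a(t)\,u_t(x).\tag{4}$$

In particular $U_s\le(1+C\delta)a(s)$ for $s\le T$. Since $a(t+s)=a(t)\,q'_\omega(U_s)$ and $q'_\omega(\omega)\ge1-\delta$, the function $f=\log a$ satisfies
$$|f(t+s)-f(t)-f(s)|\le C\delta,\qquad t+s\le T.$$
We use a doubling argument in the style of Hyers [11]. Let $m=\max_{[0,T]}|f|$. For $t\le T/2$ we have $|f(t)|\le(m+C\delta)/2$. For $t\ge T/2$ we have $|f(t)|\le|f(T-t)|+C\delta$, because $f(T)=0$. Therefore $m\le 3C\delta$, and (4) gives
$$\|e^{tL}(z,\cdot)-Q_t\xi^\star(x,\cdot)\|_*\le C\delta\,u_t(x),\qquad t\le T.\tag{5}$$

**Step 2: removing the trap.** Let $L^\circ$ be the restriction of $L$ to $\mathcal Z^\circ=\{1,\dots,M\}$, and set $j_z(s)=\sum_{y\le M}e^{sL^\circ}(z,y)L(y,\omega)$. Decomposing at the first visit to $\omega$,
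$$\begin{aligned}e^{tL}(z,\mathcal Z^\circ)-e^{tL^\circ}(z,\mathcal Z^\circ)&=\int_0^tj_z(s)\,e^{(t-s)L}(\omega,\mathcal Z^\circ)\,ds\\&\le\delta\int_0^tj_z(s)\,e^{(t-s)L}(\omega,\omega)\,ds=\delta\,e^{tL}(z,\omega).\end{aligned}$$
By (5), this is at most $C\delta u_t(x)$. Also $e^{tL}\ge e^{tL^\circ}$ entrywise on $\mathcal Z^\circ$.

Let $Q^\circ$ be the semigroup of $X$ killed on entering $\omega$, with lifetime $\tau$. Starting from $1^-$, the process visits every state other than $\omega$ before $\tau$. Thus
$$m_t:=\|Q_t^\circ\|=\mathbb P_{1^-}(\tau>t).$$
For $t\le T$ we have $u_t(x)\le2m_t$, because $q(\omega)\le1/2$. The matrix $E_t=\xi^\star e^{tL^\circ}-Q_t^\circ\xi^\star$ therefore satisfies
$$\|E_t\|\le C\delta\,m_t,\qquad\text{and hence}\qquad\|e^{tL^\circ}\|\le2m_t,\qquad t\le T.\tag{6}$$

**Step 3: Laplace transforms.** Let $\phi_\pm(s)$ be the Laplace transform of the passage time from $z^\pm$ to $(z+1)^-$. Then
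$$(s+\varepsilon^{-1})\phi_-=\varepsilon^{-1}\phi_+,\qquad(s+1+\varepsilon^{-1})\phi_+=1+\varepsilon^{-1}\phi_-.$$
This gives $1/\phi_-=1+2s+\varepsilon s(1+s)$. For $\varepsilon\le1/8$, this polynomial is at least $1/6$ on $[-0.4,\infty)$. On that range,
$$\Phi(s):=\mathbb E_{1^-}[e^{-s\tau}]=(1+2s)^{-1}\big(1+2s+\varepsilon s(1+s)\big)^{-(M-1)}.\tag{7}$$
Markov's inequality gives $m_T\le6^Me^{-0.4T}$. Since $T=30M$, it follows that $2m_Te^{0.3T}\le1/2$. By (6), the spectrum of $L^\circ$ lies in $\{\operatorname{Re}s<-0.3\}$.

Fix $s\in[-0.3,-0.1]$. The identity $E_{t+T}=E_te^{TL^\circ}+Q_t^\circ E_T$ and (6) imply, for every $t\ge0$,
$$e^{-s(t+T)}\|E_{t+T}\|\le\tfrac12e^{-st}\|E_t\|+C\delta\,e^{-st}m_t.$$
Integrating, and using (6) on $[0,T]$, we find
$$\int_0^\infty e^{-st}\|E_t\|\,dt\le C\delta\int_0^\infty e^{-st}m_t\,dt\le C\delta\,\Phi(s).$$
The density of $\tau$ is $\frac12Q_t^\circ(1^-,M)$. Consequently
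$$g(s):=\tfrac12\int_0^\infty e^{-st}e^{tL^\circ}(1,M)\,dt=(1+O(\delta))\,\Phi(s).\tag{8}$$

**Step 4: an obstruction from the number of states.** We use the theorem of Aldous and Shepp [2]: *the absorption time of a continuous-time Markov chain with at most $M$ transient states has variance at least $1/M$ times its squared mean.*

Let $\psi=(s-L^\circ)^{-1}(\cdot,M)\ge0$. The set $\{\psi>0\}$ consists of the states from which $M$ is accessible, and contains $1$ by (8). On this set, $\psi^{-1}(L^\circ-s)\psi$ is a Markov generator, killed only at $M$, at rate $1/\psi(M)$. Its absorption time from $1$ has density $e^{-st}e^{tL^\circ}(1,M)/(2g(s))$. The mean is $-(\log g)'(s)$ and the variance is $(\log g)''(s)$. Hence $(\log g)''\ge((\log g)')^2/M$, which says that $g^{-1/M}$ is concave on $[-0.3,-0.1]$.

On the other hand, (7) and (8) give, uniformly on this interval,
$$g(s)^{-1/M}=1+2s+\Big(1-\frac1M\Big)\varepsilon s(1+s)+O(\varepsilon^2)+O(\delta/M).$$
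The second difference at the points $-0.3,-0.2,-0.1$ is thus at least $\varepsilon/100-C\varepsilon^2-C\delta/M$. By concavity it is nonpositive, and so $\delta\ge cM\varepsilon$. ∎

### 3.3 Conclusion

Replace $S$ by $(S+\iota\mathcal L_{\rm path})/(1+2\iota)$, where $\mathcal L_{\rm path}$ has unit rates between neighbors on the path. For $\iota>0$, this is an adiabatic system and a birth–death chain.

As $\iota\to0$, its conditioned flow converges uniformly in $t\le T$ and in the initial law, since $u_t\ge e^{-T}$. Proposition 5 therefore persists, with half the constant and for all surrogates, when $\iota$ is small.

At $\iota=0$, the leading eigenvalue $0$ is simple. Its eigenvector equals $1$ at $\omega$ and $\beta$ elsewhere. Hence $H\le3e^{30M}$ for small $\iota$. Lemma 4 ii with $k=2$ gives $\kappa\le12$. Performing the construction with $\varepsilon/12$ and slowing time down by $12$ gives $\kappa=1$. For $H_0\ge3e^{60}$, the choice $M=\lfloor\log(H_0/3)/30\rfloor$ proves item i of Theorem 1.

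For smaller $H_0$, an example with $H=1$ and error $c\varepsilon$ suffices. Take the states $1^-,1^+,2$, the same $R$, the jump $1^+\to2$ at rate $1/2$, and constant killing at rate $1/2$. Let $p_\pm(t)$ be the conditional probability of being in the first fiber, starting from $1^\pm$. Then $d=p_--p_+$ solves $d'=-2d/\varepsilon+p_+/2$, with $p_+\ge e^{-t/2}$. Thus $d(\varepsilon)\ge c\varepsilon$. Both initial conditions give the same surrogate flow, so one of them has error at least $c\varepsilon$. The same perturbation restores irreducibility and keeps the killing constant. ∎

## 4 Proof of the upper bound in Theorem 1

We group the slow jumps into bursts, separated by times at which the fast dynamics forgets its past. The surrogate performs each burst instantaneously, on a Poisson clock slowed to account for the mean duration of a burst. The remaining timing error is of order $\varepsilon\sqrt t$. It is hidden by the Poisson fluctuations, which are of order $\sqrt t$.

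By rescaling time we assume $\kappa=1$. Set $r=2+\log H$. We may assume $\varepsilon r\le c$, since otherwise any irreducible surrogate will do. We normalize $\max h=1$.

### 4.1 Doob transform

Consider the Markov semigroup $P_t=e^{\lambda t}h^{-1}Q_th$ of the process conditioned never to be killed [8]. Its generator is $\widehat R+J-I$, where:

- $\widehat R$ is the conservative generator with off-diagonal entries $\varepsilon^{-1}R(x,y)h(y)/h(x)$;
- $J$ is the stochastic matrix with off-diagonal entries $S^+(x,y)h(y)/h(x)$.

The matrix $J$ exists because $S^+u_t\le u_t$ gives $S^+h\le h$ as $t\to\infty$.

Define $w_t=P_t(1/h)=e^{\lambda t}u_t/h$ and $v(z)=\max_{\mathcal X_z}1/h\in[1,H]$. By Lemma 4 i, the functions $u_t$, $h$ and $w_t$ vary by a factor $1+O(\varepsilon)$ on each fiber. Together with (3) and $S^+u_t\le u_t$, this gives
$$w_{t-s}\le e^sw_t,\qquad Jw_t\le2w_t,\qquad \xi^\star v\le2w_0,\qquad J\xi^\star v\le3\xi^\star v.\tag{9}$$

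The matrix $\widehat R-\varepsilon^{-1}h^{-1}Rh$ is diagonal, with entries $\lambda+Sh/h\ge-1$. By Lemma 4 iii,
$$e^{2\varepsilon\widehat R}\ge e^{-2\varepsilon}h^{-1}e^{2R}h\ge\tfrac14\xi^\star\sigma.$$
Thus $e^{2\varepsilon\widehat R}=\frac14\xi^\star\sigma+\frac34V$, where $V$ is stochastic and preserves fibers.

### 4.2 Regeneration

We iterate this splitting, as in [3, 15]. Any stochastic matrix $B$ which preserves fibers satisfies $B\xi^\star=\xi^\star$. Therefore, with $n=\lfloor s/(2\varepsilon)\rfloor$,
$$e^{s\widehat R}=\xi^\star\Sigma([0,s])+V_s,\tag{10}$$
where
$$\Sigma=\sum_{i\ge1}\tfrac14\big(\tfrac34\big)^{i-1}\sigma V^{i-1}\,\delta_{2\varepsilon i},\qquad V_s=\big(\tfrac34\big)^ne^{(s-2\varepsilon n)\widehat R}V^n.$$
Let $D/(2\varepsilon)$ be geometric on $\{1,2,\dots\}$ with parameter $1/4$, so that $\mathbb ED=8\varepsilon$. Every row of $\Sigma(ds)$ has mass $\mathbb P(D\in ds)$, and every row of $V_s$ has mass $\mathbb P(D>s)$.

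Introduce the matrix-valued measures
$$\mathsf a(ds)=e^{-s}\Sigma(ds)J,\qquad\mathsf b(ds)=e^{-s}V_sJ\,ds,\qquad\Gamma=\sum_{m\ge0}\mathsf a*\mathsf b^{*m}\,\xi^\star.$$
The $\mathcal Z\times\mathcal Z$ measure $\Gamma$ describes the duration and the outcome of one burst. Its row sums are all given by the same measure $\rho(d\ell)$, of total mass
$$\frac{\mathbb Ee^{-D}}{1-\int_0^\infty e^{-s}\,\mathbb P(D>s)\,ds}=1.$$
With $b=20\varepsilon$ we have $\mathbb Ee^{D/b}\le2$. Write $\overline\Gamma=\Gamma([0,\infty))$. Summing geometric series, and using (9) for the second bound,
$$\int e^{\ell/b}\rho(d\ell)\le\frac{2}{1-b}\le4,\qquad\overline\Gamma v\le\frac{3}{1-24\varepsilon}\,v\le6v.\tag{11}$$

Let $Y_t=P_t\xi^\star$. Duhamel's formula reads
$$Y_t=e^{-t}\xi^\star+\int_0^te^{-s}e^{s\widehat R}JY_{t-s}\,ds.$$
Substituting (10), and writing $\mathsf e_t=e^{-t}I$, we obtain
$$Y=\xi^\star\widetilde Y+\mathsf b*Y,\qquad\text{where}\quad\widetilde Y:=\mathsf e+\mathsf e*\mathsf a*Y.$$
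Solving the first equation for $Y$ gives $\widetilde Y=\mathsf e+\mathsf e*\Gamma*\widetilde Y$. Hence
$$\widetilde Y_t=\sum_{k\ge0}\int_{[0,t]}\frac{(t-\ell)^k}{k!}e^{-(t-\ell)}\,\Gamma^{*k}(d\ell).\tag{12}$$

The remainder $Y_t-\xi^\star\widetilde Y_t=(\mathsf b*Y)_t$ is entrywise nonnegative. We have $Y_sv\le2w_s$ and $V_sw_{t-s}\le2\,\mathbb P(D>s)\,w_{t-s}$. By (9),
$$(Y_t-\xi^\star\widetilde Y_t)v\le8\,\mathbb E[D]\,w_t=64\varepsilon\,w_t.\tag{13}$$

### 4.3 The surrogate

Let $\bar\ell$ be the mean of $\rho$, and define
$$G=\frac{\overline\Gamma-I}{1+\bar\ell},\qquad\mathcal L^Z=v^{-1}Gv-6I.$$
By (11), $\mathcal L^Z\mathbf 1\le-1$, so $\mathcal L^Z$ generates a killed jump process. Letting $s\to\infty$ in (10) shows that each row of $\Sigma([0,\infty))$ charges its whole fiber. Thus $\overline\Gamma(z,z')>0$ whenever $S^+$ has a jump from $\mathcal X_z$ to $\mathcal X_{z'}$, and $Z$ is irreducible.

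Formula (12) has the form of a Poisson counter with dead times, a classical renewal model [4]. The next lemma, proved in Appendix A, compares it with an ordinary Poisson counter under a change of measure.

**Lemma 6.** *Let $r\ge2$ and $0<br\le c$. Let $\rho$ be a law on $[0,\infty)$ with mean $\bar\ell$ and $\int e^{\ell/b}d\rho\le4$. Let $t>0$ and $\theta=t/(1+\bar\ell)$. Let $N$ be Poisson with mean $\theta$, let $\Lambda$ be a sum of $N$ independent samples of $\rho$, and set*
$$W=\Big(\frac{t-\Lambda}{\theta}\Big)^Ne^{\theta-t+\Lambda}\,\mathbf 1_{\Lambda\le t}.$$
*If a random variable $F$ satisfies $1\le F\le e^r$ and $\mathbb E[NF]\le6\theta\,\mathbb EF$, then*
$$\mathbb E\big[|W-1|F\big]\le Cbr\,\mathbb EF.$$

We can write $\Gamma^{*k}(d\ell)=B_{k,\ell}\,\rho^{*k}(d\ell)$ with stochastic matrices $B_{k,\ell}$. Then
$$e^{tG}=\mathbb E[B_{N,\Lambda}],\qquad\widetilde Y_t=\mathbb E[WB_{N,\Lambda}].$$
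Fix $z$ and take $F=B_{N,\Lambda}v(z)\in[1,H]$. By (11), $\mathbb E[NF]=\theta\,e^{tG}\overline\Gamma v(z)\le6\theta\,\mathbb EF$. Lemma 6 gives
$$\sum_{z'}\big|\widetilde Y_t(z,z')-e^{tG}(z,z')\big|\,v(z')\le C\varepsilon r\,e^{tG}v(z).\tag{14}$$

For $x\in\mathcal X_z$, set $\alpha_x=e^{\lambda t}Q_t\xi^\star(x,\cdot)$ and $\alpha'_x=e^{6t}e^{t\mathcal L^Z}(z,\cdot)$. Then
$$\alpha_x(z')=(1+O(\varepsilon))\,Y_t(x,z')\frac{v(z')}{v(z)},\qquad\alpha'_x(z')=e^{tG}(z,z')\frac{v(z')}{v(z)}.$$
Also $\|\alpha_x\|_*=h(x)w_t(x)\ge w_t(x)/v(z)$. Hence (13) and (14) imply
$$\|\alpha_x-\alpha'_x\|_*\le C\varepsilon r\,\big(\|\alpha_x\|_*+\|\alpha'_x\|_*\big).$$
These measures are nonnegative, so the same inequality holds for their averages $\alpha,\alpha'$ under any $\eta_0^X$. The normalizations of $\alpha$ and $\alpha'$ are $\xi_\star\eta_t^X$ and $\eta_t^Z$. Therefore
$$d_{\rm TV}(\xi_\star\eta_t^X,\eta_t^Z)\le\frac{2\|\alpha-\alpha'\|_*}{\max(\|\alpha\|_*,\|\alpha'\|_*)}\le C\varepsilon r.\qquad∎$$

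## 5 Proof of Theorem 3

We build a shortcut which stationary trajectories use at a rate of order $\varepsilon$, but which is inaccessible during the transient. The canonical model offers this shortcut at all times.

**Construction.** The fibers are $\{0\}$ and $\{z^\circ,z^\bullet\}$ for $1\le z\le n$. The generator $R$ sends $z^\bullet$ to $z^\circ$ at rate $2$. The slow transitions are:

- from both states of fiber $z$ to $(z-1)^\circ$ at rate $1/4$, where $0^\circ=0$;
- from $z^\bullet$ to $0$ at an additional rate $1/4$;
- from $0$ to $z^\bullet$ at rate $2^{-z}/4$.

The killing rate is $1/8$ everywhere. Thus $H=\kappa=1$ and $C_\lambda^Y=1$. The conditioned flows are given by the semigroups $P^Y_t$ of the chains without killing. The full chain is irreducible, with invariant law $\nu=\nu^X$.

**The canonical rates.** Flux balance at $z^\bullet$, and across the boundary of $\{\xi\ge z\}$, gives
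$$\Big(\frac12+\frac2\varepsilon\Big)\nu(z^\bullet)=\frac{2^{-z}}4\,\nu(0),\qquad\nu(\mathcal X_z)\le2^{1-z}\nu(0).$$
Hence $\pi_z(z^\bullet)\ge\varepsilon/20$, and $Z$ jumps from every $z\ge1$ to $0$ at rate at least $\varepsilon/80$. Since $\nu^Z=\xi_\star\nu$ [6, Proposition 4], stationarity gives, for both chains,
$$P_t^Y(0,\text{fiber }z)\le\nu(\mathcal X_z)/\nu(0)\le2^{1-z}.\tag{15}$$

**The transient.** Start from $n^\circ$, and let $B=\{z>n/2\}$ and $t\le n$. Until it hits $0$, the chain $X$ stays on the states $z^\circ$ and moves down at rate $1/4$. A Poisson tail bound gives $\xi_\star\eta_t^X(B)\ge1-e^{-cn}$. By (15) and the Markov property at the hitting time of $0$,
$$\eta_t^Z(B)\le e^{-\varepsilon t/80}+4\cdot2^{-n/2},\qquad\xi_\star\nu(B)\le4\cdot2^{-n/2}.$$
This proves item ii.

**Mixing.** By (15), either chain started at $0$ lies in the fibers $0,\dots,3$ with probability at least $3/4$, at every time. From these fibers, it is at $0$ one time unit later with probability at least $c$. So $P_t^Y(0,0)\ge c$ for all $t$.

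The mean hitting time of $0$ is at most $4n$ for both chains, and at most $80/\varepsilon$ for $Z$. By Markov's inequality,
$$P^Y_{8n}(\cdot,0)\ge c,\qquad P^Z_{160/\varepsilon}(\cdot,0)\ge c.\tag{16}$$
These Doeblin bounds give the values of $\gamma^Y$ and $C_\gamma^Y$ in item i, as well as item iii.

**Irreducibility.** To satisfy (H1) and (H2), add a rate $\iota$ from $z^\circ$ to $z^\bullet$ in $R$, and between all pairs of states in $\mathcal L_{\rm mac}$. The law $\nu$ and the canonical generator are continuous at $\iota=0$. Item ii and (16) concern bounded times, so they persist for small $\iota$ after adjusting the constants.

**Separation of timescales.** We now have $R=(2+\iota)(P_0-I)$ and $\Pi P_0=P_0$. Hence
$$(I-\Pi)\mathcal L^X(I-\Pi)=-\frac{2+\iota}{\varepsilon}(I-\Pi)+(I-\Pi)S(I-\Pi).$$
The two terms commute, and the second has norm at most $8$. For $\varepsilon\le1/8$ we may take $C_\zeta=2$ and $\zeta=1/\varepsilon$.

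Finally, stationarity gives $\nu(\mathcal X_z)\,\pi_zR=-\varepsilon\,(\nu\mathcal L_{\rm mac})|_{\mathcal X_z}$. The measure $(\nu\mathcal L_{\rm mac})|_{\mathcal X_z}$ therefore has mass zero, and its negative part is bounded by $\nu$. Thus $\|\Pi R\|\le2\varepsilon$. Since $R\Pi=0$, we conclude that $\|A^X\|\le2\|S\|+2\le6$. ∎

## 6 Discussion and perspectives

We close with the scope of these results and the questions they leave open.

- *Surrogate-based diagnostics.* Smallness of $\|A^X\|/\zeta$, which is Assumption (B1) of [6], does not by itself make the canonical decorrelation time reliable. In the adiabatic regime, Corollary 2 shows that another surrogate tracks the distance to the QSD as soon as $\kappa\varepsilon(1+\log H)$ is small, even when decorrelation is itself metastable.
- *Form of the surrogate.* Our surrogate may perform several slow jumps at once, and its killing rate contains an artificial constant. It reproduces the conditioned flow rather than the exit rate. It need not belong to the nearest-neighbor class used for training in [6].
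- *Initial conditions.* Proposition 5 uses two-point initial laws, on which a single surrogate must be simultaneously accurate. We do not know the optimal error when only deterministic initial conditions are considered.
- *Other regimes.* We do not claim that the dependence on $\kappa$ is sharp. It also remains open whether an estimate independent of the gap holds when $\|A^X\|/\zeta$ is small but the rates of $\xi(X)$ are not small compared with $\zeta$.

## References

[1] D. Aldous, L. Lovász, P. Winkler. Mixing times for uniformly ergodic Markov chains. *Stochastic Process. Appl.* 71 (1997), 165–185.

[2] D. Aldous, L. Shepp. The least variable phase type distribution is Erlang. *Stochastic Models* 3 (1987), 467–473.

[3] K. B. Athreya, P. Ney. A new approach to the limit theory of recurrent Markov chains. *Trans. Amer. Math. Soc.* 245 (1978), 493–501.

[4] W. Feller. *An Introduction to Probability Theory and Its Applications*, Vol. II, 2nd ed. Wiley, 1971.

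[5] A. Binder, T. Lelièvre, G. Simpson. A generalized parallel replica dynamics. *J. Comput. Phys.* 284 (2015), 595–616.

[6] N. Blassel. Learning on-the-fly quasi-stationarity diagnostics from low-dimensional surrogates. arXiv:2610.36078.

[7] D. Burgarth, P. Facchi, H. Nakazato, S. Pascazio, K. Yuasa. Eternal adiabaticity. arXiv:2011.04713.

[8] P. Collet, S. Martínez, J. San Martín. *Quasi-Stationary Distributions*. Springer, 2013.

[9] B. Hilder, U. Sharma. Quantitative coarse-graining of Markov chains. arXiv:2201.10256.

[10] B. Hilder, P. van Meurs, U. Sharma. Non-equilibrium functional inequalities for finite Markov chains. arXiv:2602.17579.

[11] D. H. Hyers. On the stability of the linear functional equation. *Proc. Natl. Acad. Sci. USA* 27 (1941), 222–224.

[12] C. Jia. Reduction of Markov chains with two-time-scale state transitions. arXiv:1311.2196.

[13] F. Legoll, T. Lelièvre. Effective dynamics using conditional expectations. *Nonlinearity* 23 (2010), 2131–2163.

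[14] H.-E. Li, L. Lin, M. Ragone. Quantum Markov state models for metastable dynamics. arXiv:2609.40214.

[15] E. Nummelin. A splitting technique for Harris recurrent Markov chains. *Z. Wahrsch. Verw. Gebiete* 43 (1978), 309–318.

[16] M. Tokieda, C. Elouard, A. Sarlette, P. Rouchon. Complete positivity violation of the reduced dynamics in higher-order quantum adiabatic elimination. arXiv:2303.04495.

[17] L. Xie, X. Zhang. Uniform-in-time diffusion approximations for multiscale stochastic systems. arXiv:2604.00692.
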